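\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Pathwise Proof of Self-Consistency for the\\
Binary Space Partitioning-Tree Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Binary Space Partitioning (BSP)-Tree process of Fan, Li and Sisson divides a
convex polygon by random oblique cuts. Its main property is self-consistency:
restricted to a smaller convex polygon, it is again a BSP-Tree process. We give a
short proof of this theorem, for the whole trajectory and for every weighting of
the cut directions. Each rational point carries a Poisson stream of lines, and
each block takes its cuts from one of its own points. The law of the process does
not depend on which point is used. If points of the smaller polygon are preferred,
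the restricted process and the directly generated process coincide path by path,
so the law of the restriction never has to be computed. The same argument
constructs the process on the whole plane without an extension theorem.
\end{abstract}

%==========================================================
\section{Introduction}
%==========================================================

Random partitions of a space serve as priors for decision trees and relational
models. The domain being partitioned is usually just a convenient region around
the data, so the prior should not depend on how that region is drawn. This
requirement is called self-consistency. It holds for the axis-aligned Mondrian
process~\cite{royteh,roy}. The main theorem of Fan, Li and
Sisson~\cite[Proposition~3]{fls} is that it also holds for the BSP-Tree process,
whose cuts may be oblique.

The difficulty lies in the cuts that miss the smaller domain $\triangle$. They
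cannot be seen from inside $\triangle$, yet they change the blocks that cover it.
They therefore change the waiting time, the choice of block and the distribution
of the next line. Earlier proofs show that these effects cancel.

We instead generate the process so that such cuts have no effect to cancel. Every
block receives candidate lines from a point inside it, its \emph{anchor}. The
proof then has two steps.
\begin{enumerate}
\item Disjoint blocks have different anchors, so \emph{any} rule for choosing
anchors generates the BSP-Tree process. This step involves only one domain.
\item If each block $B$ that meets $\triangle$ has the same anchor as
$B\cap\triangle$, then the two receive the same lines, and the processes on the
two domains agree inside $\triangle$. This step involves no probability.
\end{enumerate}
Only basic properties of the Poisson process are used. Section~\ref{sec:process}
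states the results. Appendices~\ref{app:cost}--\ref{app:consistency} contain the
complete proof of self-consistency, and
Appendices~\ref{app:plane}--\ref{app:invariance} contain two supplements.

%==========================================================
\section{Related Work}
%==========================================================

The proof in~\cite[Appendix~E]{fls} follows Roy's treatment of the Mondrian
process~\cite{roy}. It extends a process on the smaller domain to the larger one,
lifting the existing cuts and inserting outside cuts at the difference of two
rates. It then computes the law of each kind of cut, and cites~\cite{roy} for the
well-definedness of the extension and for a transfer theorem. For the Mondrian
process, Balog and Teh~\cite{balog} give an intuitive argument in which the clock
of the smaller box is reused after an outside cut. Our anchors can be seen as an
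exact form of this reuse, for all blocks and all generations at once.

The BSP-Tree process is a case of the STIT tessellation process of Nagel and
Weiss~\cite{nw}, as observed in~\cite{ge,ot}. Consistency at a fixed time is
proved in~\cite{nw} through a recursion for the capacity functional of the union
of the cuts. The extension to several times is a further step
(see~\cite[Section~2.5]{nntw}). Another possible route is to compare the
generators on the two domains. One must then pass from generators to laws, with
unbounded rates on an uncountable state space, which takes a uniqueness argument
or a theorem on functions of Markov processes. The proof below needs no lifting of
cuts, capacity functional, generator or Markov property of the restriction.

Its ingredients have precedents. Letting a cell read its cuts from marked points
inside it comes from the global construction of STIT tessellations by Mecke, Nagel
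and Weiss~\cite{mnw}, in which the points form a Poisson process; see
also~\cite{nntw} and, on the sphere,~\cite[Section~3.2.4]{ht}. Giving priority to
the elements of a subsystem, so that it evolves on its own, underlies Bertoin's
Poisson construction of fragmentations of $\mathbb N$~\cite{bertoin} and the
lookdown construction of Donnelly and Kurtz~\cite{dk}. What we add is that the
point used by a cell is arbitrary, and that adapting it to the subdomain proves
self-consistency. We do not know of an earlier proof that proceeds in this way.

%==========================================================
\section{The BSP-Tree Process}\label{sec:process}
%==========================================================

A \emph{block} is a non-empty bounded open convex polygon. (Taking closures
recovers the description by closed polygons.) Cutting a block $B$ along a line $L$
that meets it replaces $B$ by the two components of $B\setminus L$. A
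\emph{partition} $\boxplus$ of a block $\Box$ is a family of blocks obtained from
$\{\Box\}$ by finitely many cuts. Its restriction to a block
$\triangle\subseteq\Box$ is
\[
\boxplus|_\triangle=\{B\cap\triangle:\ B\in\boxplus,\ B\cap\triangle\neq\emptyset\}.
\]

\subsection{Cut definitions and notations}

For $(\theta,u)\in\mathcal L=(0,\pi]\times\mathbb R$, let
$L(\theta,u)=\{x:x_1\cos\theta+x_2\sin\theta=u\}$. This identifies $\mathcal L$
with the set of all lines. Let $C_B$ be the set of lines that meet $B$, and let
$l_B(\theta)=\{u:L(\theta,u)\in C_B\}$ be the projection of $B$ in direction
$\theta$. Fix a finite non-zero measure $\omega$ on $(0,\pi]$, which weights the
directions, and put
\begin{equation}\label{eq:c}
\lambda(d\theta\,du)=\omega(d\theta)\,du,\qquad
c(B)=\lambda(C_B)=\int|l_B(\theta)|\,\omega(d\theta),\qquad
c(\boxplus)=\sum_{B\in\boxplus}c(B).
\end{equation}
Then $0<c(B)\le c(\Box)<\infty$ for every block $B\subseteq\Box$.

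\subsection{Generation of the cut line}

The BSP-Tree process $(\boxplus_t)_{t\ge0}$ on $\Box$ starts from $\{\Box\}$ at
time $\tau_0=0$. It is right continuous and constant between its cut times. Given
the history up to the $n$-th cut time $\tau_n$, with current partition $\boxplus$,
the next cut is generated as follows.
\begin{enumerate}
\item[(1)] Choose $B\in\boxplus$ with probability $c(B)/c(\boxplus)$.
\item[(2)] Draw $\theta$ from $|l_B(\theta)|\,\omega(d\theta)/c(B)$.
\item[(3)] Draw $u$ uniformly from $l_B(\theta)$.
\item[(4)] After an independent exponential time of rate $c(\boxplus)$, cut $B$
along $L(\theta,u)$.
\end{enumerate}
Multiplying these factors gives, for $s\ge0$, $B\in\boxplus$ and Borel
$A\subseteq C_B$,
\begin{equation}\label{eq:step}
\mathbb P\bigl(\tau_{n+1}-\tau_n>s,\ \text{the next cut divides $B$ along a line in $A$}
\bigm|\text{history}\bigr)=e^{-s\,c(\boxplus)}\,\frac{\lambda(A)}{c(\boxplus)}.
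\end{equation}
Almost surely $\tau_n\to\infty$ (Appendix~\ref{app:cost}), so
Eq.~\eqref{eq:step} determines the law of the process. A budget $\tau$ simply
stops the process at time $\tau$.

\subsection{Uniformly and non-uniformly distributed cut lines}

Every variant in~\cite{fls} is a choice of $\omega$.

\paragraph{Uniform measure.} For $\omega(d\theta)=d\theta$, the rate $c(B)$ is the
perimeter $PE(B)$. This is Cauchy's formula, which is~\cite[Proposition~2]{fls};
we recall its classical proof. The boundary of $B$ projects onto $l_B(\theta)$
twice. Hence $2|l_B(\theta)|=\sum_e|e|\,|\cos(\theta-\theta_e)|$, where the edge
$e$ has length $|e|$ and direction $\theta_e$. Integrating over $(0,\pi]$ gives
$2c(B)=2PE(B)$.

\paragraph{Non-uniform and mixed measures.} A weight function corresponds to
$\omega(\theta)\,d\theta$. It must be integrable for the rates to be finite. The
Mondrian process corresponds to $\delta_{\pi/2}+\delta_\pi$, and a mixed measure
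to $C_1\omega_1+C_2\omega_2$. As in~\cite[Appendix~E]{fls}, the rate of a block is
then the weighted quantity $c(B)$. In particular, each component of a mixture is
selected in proportion to its contribution to $c(B)$. These conventions matter:
under mild assumptions, a division rule can be consistent only if its rates and
its cuts come from one measure on lines~\cite{nb}.

\subsection{Anchored generation of the cut lines}

Attach to every $q\in\mathbb Q^2$ an independent Poisson stream of lines with
intensity $dt\,\lambda(dL)$. Together the streams form a Poisson process $\Pi$ of
atoms $(t,q,L)$, with time $t>0$ and mark $(q,L)$. Its intensity is $dt\otimes m$,
where $m$ is the product of counting measure on $\mathbb Q^2$ with $\lambda$.

An \emph{anchor rule} is a measurable\footnote{Blocks carry the $\sigma$-algebra
generated by the sets $\{B:q\in B\}$, $q\in\mathbb Q^2$. A block is determined by
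its rational points, and $L\in C_B$ exactly when $B$ has rational points strictly
on both sides of $L$. Hence this relation, cutting, restriction and all anchor
rules used below are measurable.} map $a$ that assigns to each block $B$ a point
$a(B)\in B\cap\mathbb Q^2$. The \emph{anchored process}
$(\boxplus^\Box_t)_{t\ge0}$ starts from $\{\Box\}$ and obeys one rule:
\begin{equation}\label{eq:rule}
\text{at an atom $(t,q,L)$, a current block $B$ is cut along $L$ iff $a(B)=q$ and $L\in C_B$.}
\end{equation}
Formally, if $\boxplus$ is the partition at time $\tau_n$, the next cut is made by
the first atom after $\tau_n$ whose mark lies in
\[
D(\boxplus)=\bigcup_{B\in\boxplus}\{a(B)\}\times C_B .
\]
The choice of anchors does not affect the law (proof in
Appendix~\ref{app:anchor}):

\begin{proposition}\label{prop:anchor}
For every anchor rule, the anchored process on $\Box$ is a BSP-Tree process on
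$\Box$.
\end{proposition}

\subsection{Self-consistency}

We are therefore free to anchor a block inside $\triangle$ whenever it meets
$\triangle$. This gives the main theorem of~\cite{fls} (proof in
Appendix~\ref{app:consistency}):

\begin{proposition}[Self-consistency]\label{prop:main}
Let $\omega$ be any finite non-zero measure on $(0,\pi]$, and let
$\triangle\subseteq\Box$ be blocks. If $(\boxplus_t)_{t\ge0}$ is a BSP-Tree
process on $\Box$, then $(\boxplus_t|_\triangle)_{t\ge0}$ is a BSP-Tree process on
$\triangle$ with the same $\omega$.
\end{proposition}

This is an equality in law of whole trajectories. It therefore holds for every
budget, and jointly for the tree, the cut lines and the cut times.

In~\cite{fls} the process is carried to the plane by the Kolmogorov extension
theorem. With anchors it can be built directly (proof in
Appendix~\ref{app:plane}):

\begin{proposition}\label{prop:plane}
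There is a process of locally finite partitions of $\mathbb R^2$ into convex
cells, determined by $\Pi$, whose restriction to each block is a BSP-Tree process
on that block.
\end{proposition}

%==========================================================
\section{Conclusions}
%==========================================================

Self-consistency of the BSP-Tree process follows from the freedom to choose which
Poisson stream serves which block. The proof uses nothing about $\lambda$ beyond
$0<\lambda(C_B)<\infty$. It therefore applies unchanged to convex polytopes in
$\mathbb R^d$ and any measure on hyperplanes with this property. This includes the
higher-dimensional processes of~\cite{forest,ge} and the STIT process~\cite{nw}.

\appendix

%==========================================================
\section{Justification that the cut times diverge}\label{app:cost}
%==========================================================

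Before the $n$-th cut the partition $\boxplus$ has $n$ blocks, so
$c(\boxplus)\le n\,c(\Box)$. By Eq.~\eqref{eq:step},
\[
\mathbb E\bigl[e^{-c(\Box)(\tau_n-\tau_{n-1})}\bigm|\text{history}\bigr]
=\frac{c(\boxplus)}{c(\boxplus)+c(\Box)}\le\frac n{n+1}.
\]
Hence $\mathbb E\,e^{-c(\Box)\tau_n}\le1/(n+1)$, and the increasing sequence
$\tau_n$ tends to infinity almost surely.

%==========================================================
\section{Proof of Proposition~\ref{prop:anchor}}\label{app:anchor}
%==========================================================

Let $\mathcal F_t$ be generated by the null sets and the atoms of $\Pi$ up to time
$t$. We use two standard facts, valid for a Poisson process with intensity
$dt\otimes m$ for any $\sigma$-finite $m$.
\begin{enumerate}
\item[(P1)] \emph{Marking}~\cite[Chapter~5]{kingman}. If $0<m(D)<\infty$, the
atoms with marks in $D$ arrive as a Poisson process of rate $m(D)$. Their marks
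are independent of the times and of each other, with law $m(\cdot\cap D)/m(D)$.
Exhausting the mark space by such sets shows that almost surely no two atoms have
the same time.
\item[(P2)] \emph{Restarting}. If $T$ is an almost surely finite stopping time,
the atoms after $T$, shifted back by $T$, form a copy of $\Pi$ independent of
$\mathcal F_T$.\footnote{For completeness, here is the usual proof. Let
$X(t)=(\Pi((t,t+s_i]\times D_i))_{i\le k}$ with $m(D_i)<\infty$, and let $T_j$ be
the least multiple of $2^{-j}$ exceeding $T$. For $E\in\mathcal F_T$ the event
$E\cap\{T_j=t\}$ lies in $\mathcal F_t$, so it is independent of $X(t)$. Summing
over $t$ gives $\mathbb P(E,\,X(T_j)=x)=\mathbb P(E)\,\mathbb P(X(0)=x)$. Since
$X$ is right continuous and integer valued, $X(T_j)=X(T)$ for large $j$, and the
identity passes to $T$.}
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:anchor}]
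Suppose the first $n$ cuts have been made and $\tau_n<\infty$. The construction up
to any time uses only the atoms up to that time. So $\tau_n$ is a stopping time,
and the history, including the current partition $\boxplus$, is
$\mathcal F_{\tau_n}$-measurable.

The blocks of $\boxplus$ are disjoint, so their anchors are distinct. The union
defining $D(\boxplus)$ is therefore disjoint, and $m(D(\boxplus))=c(\boxplus)$.
Condition on $\mathcal F_{\tau_n}$. By (P2) and (P1), the next atom with mark in
$D(\boxplus)$ arrives after an exponential time of rate $c(\boxplus)$.
Independently of that time, for $B\in\boxplus$ and $A\subseteq C_B$, its mark lies
in $\{a(B)\}\times A$ with probability $\lambda(A)/c(\boxplus)$. Thus
$\tau_{n+1}<\infty$ almost surely, and Eq.~\eqref{eq:step} holds.
\end{proof}

%==========================================================
\section{Consistency}\label{app:consistency}
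%==========================================================

\begin{lemma}\label{lem:path}
Let $\triangle\subseteq\Box$ be blocks, and let $a$ be an anchor rule such that
\begin{equation}\label{eq:adapted}
a(B\cap\triangle)=a(B)\qquad\text{for every block $B$ that meets $\triangle$.}
\end{equation}
Then the anchored processes built from the same $\Pi$ and $a$ almost surely
satisfy $\boxplus^\Box_t|_\triangle=\boxplus^\triangle_t$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Fix a realization of $\Pi$ in which the atoms have distinct times and both
processes make finitely many cuts in bounded time. This holds almost surely by
(P1), Proposition~\ref{prop:anchor} and Appendix~\ref{app:cost}. The identity is
true at time $0$. By induction over the cut times of the two processes, it
suffices to show that a single atom $(t,q,L)$ preserves it.

Let $B$ be a block of $\boxplus^\Box_{t-}$. If $B$ misses $\triangle$, it
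contributes nothing to the restriction, whether or not it is cut. Otherwise
$B'=B\cap\triangle$ is a block of $\boxplus^\triangle_{t-}$, and every block of
$\boxplus^\triangle_{t-}$ arises in this way. Apply rule~\eqref{eq:rule} to $B$
and $B'$, which have the same anchor.
\begin{itemize}
\item If $q$ is that anchor and $L$ meets $B'$, both blocks are cut along $L$. The
two pieces of $B$ restrict to the two pieces of $B'$.
\item Otherwise $B'$ is not cut, and $B$ can only be cut along a line that misses
$B'$. The convex set $B'$ lies on one side of such a line, so the contribution of
$B$ to the restriction is still $B'$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Enumerate $\mathbb Q^2$. Let $a(B)$ be the first rational point of
$B\cap\triangle$ if this open set is non-empty, and the first rational point of
$B$ otherwise. This rule satisfies Eq.~\eqref{eq:adapted}, so almost surely
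$\boxplus^\Box_t|_\triangle=\boxplus^\triangle_t$ for all $t$. By
Proposition~\ref{prop:anchor}, $\boxplus^\Box$ and $\boxplus^\triangle$ are
BSP-Tree processes on $\Box$ and $\triangle$.
\end{proof}

%==========================================================
\section{Proof of Proposition~\ref{prop:plane}}\label{app:plane}
%==========================================================

\begin{proof}
Let $W_k=(-k,k)^2$ for $k\ge1$. Let $a(B)$ be the first rational point of
$B\cap W_k$, for the least $k$ that makes this set non-empty. If $B$ meets $W_j$,
then $k\le j$, and replacing $B$ by $B\cap W_j$ changes neither $k$ nor
$B\cap W_k$. So Eq.~\eqref{eq:adapted} holds for every $\triangle=W_j$. By
Lemma~\ref{lem:path}, almost surely
$\boxplus^{W_{j+1}}_t|_{W_j}=\boxplus^{W_j}_t$ for all $j$ and $t$.

At each time, every block in $W_j$ thus extends to a unique block in $W_{j+1}$.
The unions along the maximal chains of extensions are disjoint open convex sets,
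and their restriction to $W_j$ is $\boxplus^{W_j}_t$. They therefore form a
locally finite family whose closures cover the plane. Any fixed block lies in some
$W_j$, and Proposition~\ref{prop:main} gives the law of the restriction to it.
\end{proof}

%==========================================================
\section{Invariance of the cut measure}\label{app:invariance}
%==========================================================

The remaining result of Fan, Li and Sisson, \cite[Proposition~1]{fls}, explains
why directions are weighted by the length of the projection. It is not needed
above, but it too has a short proof, which avoids their infinite subdivision of
polygons. Lines with normal direction $\theta$ are identified with their offsets
$u$.

\begin{proposition}
For each block $B$ and direction $\theta$, let $\nu_B^\theta$ be a finite measure
on $l_B(\theta)$, with total mass $F(B,\theta)$. Suppose that $F$ is unchanged by
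translating $B$ and by rotating $B$ and $\theta$ together, and that
$\nu_B^\theta(l_{B'}(\theta))=F(B',\theta)$ for all blocks $B'\subseteq B$. Then
$F(B,\theta)=C\,|l_B(\theta)|$ for a constant $C\ge0$. Conversely, $C$ times
Lebesgue measure has these three properties.
\end{proposition}

\begin{proof}
The converse is immediate. Fix $\theta$. If two blocks have the same projection,
enclosing both in a third block shows that they have the same value of $F$. By
translation, $F(B,\theta)=g(|l_B(\theta)|)$ for some function $g\ge0$.

Given $x,y>0$, take $B$ with $|l_B(\theta)|>x+y$. Uncountably many $u$ satisfy
$(u-x,u+y)\subseteq l_B(\theta)$, so one of them is not an atom of $\nu_B^\theta$.
Every open subinterval of $l_B(\theta)$ is the projection of a sub-block, namely
the intersection of $B$ with a strip. Splitting $(u-x,u+y)$ at $u$ therefore gives
$g(x+y)=g(x)+g(y)$. A non-negative additive function on $(0,\infty)$ is monotone,
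hence linear. By rotation, its slope does not depend on $\theta$.
\end{proof}

\end{document}
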